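# Limits of Adaptive Replication for Reliability Evaluation With Stochastic Simulation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic importance sampling relies on a metamodel to tell which inputs of a simulator are likely to produce a failure. We ask whether the same knowledge can be gained profitably by rerunning inputs according to their earlier outputs. We consider all sequential designs that see an input only through a label, such as its metamodel value, and we measure cost in simulation runs. When each run reports only pass or fail, the answer is no for every simulator. We prove an exact information inequality, which shows that one run per input attains the least work-normalized variance among unbiased estimators that are bounded below. Without labels, crude Monte Carlo is optimal however much the inputs differ. These conclusions persist when the sizes of the failures are reported, provided that the failure probability under each label is at most one half. Reporting near misses changes the answer. Without labels, the least work-normalized variance over all simulators with failure probability $p\le 1/2$ is then an explicit function of $p$, asymptotic to $4p^{3/2}$ as $p\to0$. A simple replication rule attains it on an extremal simulator.

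KEY WORDS: Information inequality; Monte Carlo; Near miss; Sequential design; Variance reduction.

## 1. INTRODUCTION

A stochastic simulation model can be run repeatedly at one input, and each run gives a new output. An engineer who estimates a failure probability must therefore divide the budget between new inputs and replications. Choe, Byon, and Chen (2015) optimized this allocation, jointly with the importance sampling density, in their method SIS1. Their solution depends on the conditional probability of exceedance (POE) at each input. That function is unknown, so they approximate it with a metamodel.

The replications are themselves a source of information about the conditional POE. An input that has just failed is more likely to be a dangerous one, and an input that has passed several times is more likely to be safe. A sequential design could use this evidence to imitate the SIS1 allocation where the metamodel is poor, or with no metamodel at all. The potential gain is large, because SIS1 can beat crude Monte Carlo (CMC) by an arbitrarily large factor.

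This study determines how much of that gain can be realized. We allow any sequential design that distinguishes fresh inputs only by a given label, and we obtain two answers.

First, with pass/fail outputs, none of the gain can be realized. For every simulator we construct a second one, with prescribed failure probabilities, such that no design separates the two faster than single runs do. This gives exact limits for variance and, without labels, for sequential certification and large deviations. Single runs attain these limits. Observing the size of each failure does not change them when the failure probabilities are at most one half.

Second, the outputs of runs that do not fail can make replication worthwhile. Without labels, and for failure probability $p\le1/2$, we find the exact extent of the possible improvement. The work-normalized variance can fall from about $p$ to about $4p^{3/2}$, and no further.

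Section 2 reviews the background. Section 3 states the results, Section 4 evaluates the bounds numerically, and Section 5 concludes. Complete proofs follow in the supplementary materials.

## 2. BACKGROUND AND LITERATURE REVIEW

Let $\mathbf X$ be an input with distribution $f$, and let $Y$ be the output of one run. The run *fails* if $Y>l$ and *passes* otherwise. Write
$$
s(\mathbf x)=P(Y>l\mid \mathbf X=\mathbf x),\qquad p=E[s(\mathbf X)],\qquad \sigma(s)=\sqrt{s(1-s)} .
$$
We compare estimators by their work-normalized variance, $\mathcal V=\operatorname{var}[\hat P]\,E[N]$, where $N$ is the total number of runs. For CMC, $\mathcal V=p(1-p)$. Suppose that $s$ is known and rounding is ignored. Equation (11) of Choe, Byon, and Chen (2015) then shows that, as the number of sampled inputs grows, the value for SIS1 approaches
$$
\big(E[\sigma(s(\mathbf X))]\big)^2 . \tag{1}
$$
This is the variance under Neyman's (1934) allocation.

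Later work has examined the metamodel and the allocation separately. Chen and Choe (2019) estimated the optimal density from a pilot sample, with one run per input, and showed that a misspecified parametric model leaves a permanent excess variance. Ko and Byon (2022) compared exploration with replication for these estimators and found that exploration is often preferable.

When the number of replications is fixed in advance, the case for single runs is classical (Cochran 1977). Averaging $n$ runs at each input drawn from $f$ gives
$$
\mathcal V=n\operatorname{var}[s(\mathbf X)]+E[\sigma(s(\mathbf X))^2]\ge p(1-p).
$$
Dorner and Hardt (2024) proved a large-deviation result in the same spirit. For comparing two classifiers, one noisy label per item beats a majority vote of fixed size.

Such arguments do not cover replication that responds to the outputs. Applying the sequential information inequality of Wolfowitz (1947) at each input yields the oracle value (1) as a lower bound, which leaves the whole gap to $p(1-p)$ open. The efficiency bounds of Armstrong (2022) allow adaptive designs, but observe each unit at most once.

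The closest work on adaptive replication is that of Lee and Valiant (2021). They estimated the fraction of coins whose bias exceeds one half, assuming a gap in the biases around one half. They proved bounds for fully adaptive algorithms that are tight up to constant factors, and for their target adaptivity does help. Adaptive allocation also helps when the inputs form a fixed finite pool (Hu et al. 2026). Our target is the mean over an unlimited supply of inputs. To our knowledge, the exact limits for this problem, valid for every distribution of $s(\mathbf X)$, have not been obtained before.

## 3. METHODOLOGY

This section defines the designs, states the information inequality and its consequences, and then turns to near misses.

### 3.1 Designs and Records

Each input carries a *label* $W=W(\mathbf X)$, whose distribution $\nu$ is known. The label may be a metamodel value, a stratum, or a subset of the input coordinates. A constant label represents the absence of a metamodel, and we call this case *unlabeled*.

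A *system* consists of an input distribution $f_w$ for each label $w$, together with an output distribution for each input. All spaces are standard Borel, and runs are independent given their inputs. The *calibrated POE* is
$$
m(w)=E[s(\mathbf X)\mid W=w],
$$
so that $p=E[m(W)]$.

A *design* uses its past observations and an independent random seed to take one of three actions at each step:

- name a label $w$, obtain a fresh input from $f_w$, and run it once;
- rerun any earlier input;
- stop.

The design knows an input only by its label and its serial number. It stops almost surely under every system. We write $W_t$ for the label of the input used in run $t$.

We distinguish three kinds of *record*. A **pass/fail record** retains $\mathbb I(Y>l)$ from each run, an **exceedance record** retains $(Y-l)_+$, and a **full record** retains $Y$.

A design with an estimator $\hat P$ is *valid* if $\hat P$ is bounded below by a constant and is unbiased for every system with label distribution $\nu$. In statements about $\mathcal V$, we assume $E[N]<\infty$ at the system under study. CMC is valid. So are SIS1 and its single-run version, SIS2, when they use a positive metamodel $\hat s$ and $W=\hat s(\mathbf X)$. The class of designs also includes those that revisit old inputs, learn across inputs, or refit a metamodel in $W$.

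### 3.2 Information Bound for Adaptive Replication

Let $D$ denote Kullback–Leibler divergence, and let
$$
d(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}.
$$
Consider two systems with calibrated POEs $m$ and $\tilde m$. The first run at a fresh input with label $w$ contributes $d(m(w),\tilde m(w))$ to the divergence between their pass/fail records. Theorem 1 shows that the second system can be chosen so that replication never improves on this rate.

**Theorem 1.** Let $S$ be a system with calibrated POE $m$, and let $\tilde m$ be a measurable function of the label. At every label where $m$ and $\tilde m$ differ, assume that both lie in $(0,1)$ for pass/fail records, or that both lie in $(0,1/2]$ for exceedance records.

(a) There is a system $\tilde S$ with calibrated POE $\tilde m$ such that, for every design, the laws of the record under $S$ and $\tilde S$ satisfy
$$
D(P\,\|\,\tilde P)\le E\sum_{t=1}^N d\big(m(W_t),\tilde m(W_t)\big). \tag{2}
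$$

(b) There is a system $\check S$ with calibrated POE $\tilde m$ such that, for every design,
$$
D(\check P\,\|\,P)\le \check E\sum_{t=1}^N d\big(\tilde m(W_t),m(W_t)\big). \tag{3}
$$

The two systems do not depend on the design. Both bounds are equalities for pass/fail designs without replication.

The usual choice of a second system is an exponential tilt, which shifts every $\operatorname{logit}s(\mathbf x)$ by the same amount and reweights the inputs. That choice fails here, because a design can locate the dangerous inputs and then collect information at them at a higher rate. Our construction splits the inputs into pairs whose mean POE is $m(w)$. Within each pair it applies a tilt on an interval $[0,z]$, with $z$ chosen for that pair. We then disclose which member of the pair is being run, at a time chosen so that no run exceeds the rate in (2).

### 3.3 Optimality of Single Runs

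Letting $\tilde m$ approach $m$ gives the exact variance limit.

**Theorem 2.** Consider any system with pass/fail records, or any system with exceedance records and $m\le1/2$. The infimum of $\mathcal V$ over all valid procedures is
$$
B^2,\qquad\text{where } B=E[\sigma(m(W))]. \tag{4}
$$
It is approached by designs without replication. In the unlabeled case it equals $p(1-p)$ and is attained by CMC.

The limit (4) is the oracle value (1) with $s$ replaced by its calibrated version $m$. Thus variation in $s$ that the labels miss cannot be exploited, although replication can detect it.

The limit is approached by a classical difference estimator. For $\eta>0$, put $h(w)=\{\sigma(m(w))+\eta\}/(B+\eta)$. Draw $N_T$ inputs from $q(d\mathbf x)=h(W(\mathbf x))f(d\mathbf x)$, run each once, and use
$$
\hat P=p+\frac1{N_T}\sum_{i=1}^{N_T}\frac{\mathbb I(Y_i>l)-m(W_i)}{h(W_i)} . \tag{5}
$$
Here $m$ and $p=E[m(W)]$ are tuning values, and (5) remains unbiased if they are wrong. Theorem 2 implies that knowing even the whole distribution of $s(\mathbf X)$ within each label allows no further improvement.

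The conclusion does not depend on unbiasedness.

**Corollary 1.** Consider an unlabeled system, and let $0<p<a<1$ for pass/fail records, or $0<p<a<1/2$ for exceedance records.

(a) Let $0<\gamma<1/2$. Suppose a design certifies this system with probability at least $1-\gamma$, and certifies each system with failure probability at least $a$ with probability at most $\gamma$. Then
$$
E[N]\ge d(1-\gamma,\gamma)/d(p,a).
$$

(b) Suppose $\hat P_{N_T}$ uses at most $N_T$ runs and is consistent for every system. Then
$$
\liminf_{N_T\to\infty}N_T^{-1}\log P(\hat P_{N_T}>a)\ge-d(a,p).
$$

Wald's (1947) sequential test on single runs attains (a) to first order as $\gamma\to0$. CMC attains (b), by Cramér's theorem.

### 3.4 Replication After Near Misses

A full record also shows how close each passing run came to failure. Fix $l_0<l$, and call an output in $(l_0,l]$ a *near miss*. For an integer $n\ge1$, apply the following steps to each sampled input.

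*Step 1.* Run the input once. If the output is at most $l_0$, set $T=0$ and move to the next input.

*Step 2.* Otherwise, run it $n-1$ more times.

*Step 3.* Among those of the $n$ outputs that exceed $l_0$, let $T$ be the fraction that exceed $l$.

The average of $T$ over a fixed number of inputs is unbiased for every system (Section S.4). The rule resembles splitting (Kahn and Harris 1951), but it restarts from the input and needs no access to the simulator's internal state.

For $0<p\le1/2$, define
$$
\theta=\frac{\sqrt{p^2+4p}-p}{2},\qquad L(p)=\frac{p\,(2\theta-p)^2}{\theta}, \tag{6}
$$
and put $L(0)=0$. Thus $\theta^2=p(1-\theta)$, and $L(p)\sim4p^{3/2}$ as $p\to0$.

**Theorem 3.** Suppose that full records are available.

(a) For every system with $m\le1/2$, every valid procedure satisfies
$$
\mathcal V\ge\Big(E\big[\sqrt{L(m(W))}\big]\Big)^2 .
$$
In the unlabeled case, $\mathcal V\ge L(p)$.

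(b) For every $p\in(0,1/2]$, there are an unlabeled system with failure probability $p$ and a valid procedure with $\mathcal V=L(p)$. The procedure is the rule above with $n=\theta/p$, randomized if this is not an integer. For $p<1/2$, we have $L(p)<p(1-p)$.

The system in (b) has only three kinds of output, so one additional category is enough to overturn Theorem 2. Interchanging passes and failures in that system also shows that the restriction to one half is necessary for exceedance records. For every $p>1/2$, there is an unlabeled system on which those records give $\mathcal V=L(1-p)<p(1-p)$.

The benefit of near misses is not confined to the extremal system.

**Proposition 1.** Fix an unlabeled system whose output is unbounded above, and fix $l_0$ and an integer $n\ge1$. Suppose that two runs at a common random input satisfy $P(l_0<Y_2\le l\mid Y_1>l)\to1$ as $l\to\infty$. Then Steps 1–3 satisfy
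$$
\frac{\mathcal V}{p(1-p)}\to\frac{1+(n-1)P(Y>l_0)}{n}.
$$

For example, let $Y=X+\epsilon$, where $X$ and $\epsilon$ are independent, nondegenerate normal variables. Given $Y_1>l$, the ratio $Y_2/l$ converges in probability to $\operatorname{var}[X]/\operatorname{var}[Y]\in(0,1)$, so the condition holds. Taking $l_0$ and $n$ large makes the limit as small as desired. For this same simulator, no valid unlabeled procedure with pass/fail records improves on CMC at any threshold.

## 4. NUMERICAL EXAMPLES

We illustrate the bounds with the extremal system of Theorem 3(b). A fraction $p/\theta$ of its inputs are active. An active input fails with probability $\theta$ and otherwise gives a near miss. The remaining inputs never exceed $l_0$.

Table 1 reports the least relative ratio, $\mathcal V/\{p(1-p)\}$. The entries are computed from (4) and (6), not simulated. The last row takes $W=s(\mathbf X)$, for which (4) equals $p\theta$.

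**Table 1.** Least relative ratio for the extremal system

| $p$ | 0.10 | 0.05 | 0.01 | 0.001 | 0.0001 |
|---|---|---|---|---|---|
| $\theta$ | 0.2702 | 0.2000 | 0.0951 | 0.0311 | 0.00995 |
| Unlabeled, pass/fail or exceedance record | 100% | 100% | 100% | 100% | 100% |
| Unlabeled, full record | 79.7% | 64.5% | 34.5% | 12.1% | 3.9% |
| Exact metamodel, pass/fail record | 30.0% | 21.1% | 9.6% | 3.1% | 1.0% |

At $p=0.05$, the optimal rule makes four runs at each active input. It has $\operatorname{var}[T]=0.0175$ and uses 1.75 runs per input on average. Hence $\mathcal V=0.030625$, against $0.0475$ for CMC.

The full-record row is a lower bound for every unlabeled system. In their most favorable univariate setting, Choe, Byon, and Chen (2015, Table 1) reported SIS1 ratios of 51%, 32%, and 2.5% at $p=0.10$, $0.05$, and $0.01$. No valid unlabeled procedure can reach those ratios on any simulator.

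## 5. SUMMARY

This study asks whether adaptive replication can replace a metamodel in reliability evaluation. With pass/fail records it cannot. The variance limit depends only on the calibrated POE, and single runs approach it. Exceedance sizes add nothing when the calibrated POE is at most one half. Near misses can help, and for unlabeled systems with $p\le1/2$ the best possible work-normalized variance is $L(p)$.

The results assume that fresh inputs are free and unlimited, and that runs are conditionally independent. A method that uses more of the input than its label must be analyzed with a correspondingly finer label. Theorem 3 is sharp over all unlabeled systems with a given failure probability. Finding the best full-record design for a specified simulator remains open.

## SUPPLEMENTARY MATERIALS

We use the following standard change-of-measure argument (see, e.g., Kaufmann, Cappé, and Garivier 2016). Suppose that extra information is added to the record, and that each run with label $w$ then has conditional divergence at most $c(w)$, given the enlarged past. The original record satisfies
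$$
D(P\,\|\,\tilde P)\le E\sum_{t=1}^N c(W_t). \tag{7}
$$
To see this, apply the chain rule to the first $\min(N,n)$ runs, let $n\to\infty$, and discard the extra information. The design's choices contribute no divergence, because they are the same functions of the past and the seed under both systems. For the same reason the likelihood factors over inputs, so each conditional divergence can be computed from the history of the input being run.

### S.1 Two Types of Input

In this section, $m\ne\tilde m$ are numbers in $(0,1)$ that satisfy
$$
\operatorname{logit}\tilde m-\operatorname{logit}m\le\frac{\tilde m-m}{m(1-m)} . \tag{8}
$$
For $\max(m,\tilde m)<z\le1$ and $0\le s\le z$, define
$$
\beta=\frac{\tilde m-m}{m(z-m)},\qquad A(s)=1+\beta(s-m),\qquad
\phi(s)=\frac{\tilde m\,s}{mA(s)},\qquad K(s)=d(s,\phi(s)).
$$
We have $A(0)=(z-\tilde m)/(z-m)>0$ and $A(z)=\tilde m/m>0$. Hence $\phi$ is an increasing bijection of $[0,z]$ with $\phi(m)=\tilde m$. Also $K(0)=K(z)=0$ and $K(m)=d(m,\tilde m)$.

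For $s<1$, put $R(s)=\{1-\phi(s)\}/(1-s)>0$. Direct calculation gives
$$
R(s)=1-\beta g(s),\qquad\text{where } g(s)=\frac{s(z-s)}{(1-s)A(s)}, \tag{9}
$$
and
$$
A(s)R(s)=A(0)+\beta(1-z)\frac{s}{1-s}. \tag{10}
$$

**Lemma 1.** Given $0\le s_1<m<s_2\le1$, one can choose $z\ge s_2$ so that

(i) $K(s)\le d(m,\tilde m)$ for all $s\in[0,m]\cup\{s_2\}$;

(ii) $g(s_1)\le g(s_2)$ if $s_2<1$.

The same holds if $0\le\tilde s_1<\tilde m<\tilde s_2\le1$ are given instead, with $z\ge\tilde s_2$ and $s_j=\phi^{-1}(\tilde s_j)$.

*Proof.* We first determine the shape of $K$. Write
$$
K(s)=\log A(s)-s\log(\tilde m/m)-(1-s)\log\{A(s)R(s)\}.
$$
By (10),
$$
K''(s)=\frac{\beta^2}{A(s)^2}\left[\frac{(1-z)^2}{(1-s)\{1-\phi(s)\}^2}-1\right].
$$
The bracket equals $-1$ if $z=1$, and is strictly increasing in $s$ if $z<1$. Thus $K'$ strictly decreases on an initial part of $(0,z)$ and strictly increases on the rest, where either part may be empty. The second part occurs only if $z<1$. In that case $\phi(z)=z$ gives $K'(z)=0$, so $K'<0$ on the second part. It follows that:

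- if $K'(m)\ge0$, then $K$ increases on $[0,m]$;
- if $K'(m)=0$, then $m$ maximizes $K$ on $[0,z]$.

Next,
$$
K'(m)=\operatorname{logit}m-\operatorname{logit}\tilde m+\frac1{m(1-\tilde m)}\left\{\tilde m-m-\frac{(\tilde m-m)^2}{z-m}\right\}.
$$
This expression is continuous and strictly increasing in $z$. It is negative as $z\downarrow\max(m,\tilde m)$, and it is nonnegative at $z=1$ by (8). Let $z_0$ be its zero. Every $z\ge z_0$ then gives (i) on $[0,m]$.

If $s_2=1$, take $z=1$, so that $K(s_2)=0$.

If $s_2<1$, take the smallest $z\in[\max(z_0,s_2),1]$ for which $g(s_1)\le g(s_2)$. It exists by continuity, because at $z=1$ the function $g$ is a positive multiple of $\phi$. If $z=z_0$, then $m$ maximizes $K$ and the proof is complete.

Suppose that $z>z_0$. Then $g(s_1)=g(s_2)$. This follows from $g(s_2)=0\le g(s_1)$ if $z=s_2$, and from minimality otherwise. By (9),
$$
\frac{1-s_2}{1-s_1}=\frac{1-\phi(s_2)}{1-\phi(s_1)}=:\omega<1 .
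$$
Turning each pass into a failure with probability $1-\omega$ changes failure probability $s_1$ into $s_2$, and $\phi(s_1)$ into $\phi(s_2)$. The data processing inequality gives $K(s_2)\le K(s_1)\le d(m,\tilde m)$.

If the $\tilde s_j$ are given, minimize over $[\max(z_0,\tilde s_2),1]$ instead. The argument is unchanged, since $s_j$ depends continuously on $z$, and $s_2=z$ exactly when $\tilde s_2=z$. ∎

The selected $z$ is the first point at which a continuous inequality holds, so it is a Borel function of the data.

Now let an input have type $j\in\{1,2\}$ with probability $\alpha_j$ and conditional POE $s_j$, where $\sum_j\alpha_js_j=m$. Choose $z$ by Lemma 1, and define the alternative by
$$
\tilde\alpha_j=\alpha_jA(s_j),\qquad \tilde s_j=\phi(s_j). \tag{11}
$$
Then $\sum_j\tilde\alpha_j=A(m)=1$ and $\sum_j\tilde\alpha_j\tilde s_j=\tilde m$.

**Lemma 2.** There is $k\in\{1,2,\ldots,\infty\}$ with the following property. Disclose the type of the input together with its first failure or its $k$th run, whichever comes first. Then every pass/fail run, with any accompanying disclosure, has conditional divergence at most $d(m,\tilde m)$.

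*Proof.* Write $d_0=d(m,\tilde m)$. After disclosure, each run has divergence $K(s_j)\le d_0$ by Lemma 1. It remains to treat the runs up to and including disclosure.

If $s_2=1$, take $k=1$. A pass identifies type 1, and failures of either type have likelihood ratio $\tilde m/m$. The first run therefore has divergence $d_0$.

Let $s_2<1$, and put
$$
u=\log\frac{A(s_2)}{A(s_1)},\qquad v=\log\frac{R(s_1)}{R(s_2)} .
$$
The number $u$ is nonzero and has the sign of $\beta$. By (9) and Lemma 1(ii), $v$ is zero or has that sign. By (10), the same is true of $u-v$. Hence $0\le v/u\le1$. Take $k=\lceil u/v\rceil$, with $k=\infty$ if $v=0$.

Suppose that the input has had $i<k$ runs, all of them passes. Its type probabilities under the original system are $\pi_j\propto\alpha_j(1-s_j)^i$, so
$$
\bar s:=\sum_j\pi_js_j\le m.
$$
Under the alternative, the log odds of type 2 exceed their original value by $u-iv$.

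Hold $\pi$ fixed, and consider a general shift $\xi$ in these log odds. Let $J(\xi)$ be the divergence of the next run when the type is disclosed only on failure. Let $\bar J(\xi)$ be its divergence when the type is always disclosed. Both are convex in the alternative's probability of type 2, which is monotone in $\xi$. Thus each is bounded on any interval of shifts by the larger of its two endpoint values. We evaluate three shifts.

*Shift $0$.* The type distributions agree, so Lemma 1(i) gives
$$
J(0)\le\bar J(0)=\sum_j\pi_jK(s_j)\le d_0 .
$$

*Shift $u$.* The alternative type probabilities are $\pi_jA(s_j)/A(\bar s)$. Failures of the two types have a common likelihood ratio, and their total alternative probability is $\phi(\bar s)$. Hence
$$
J(u)=K(\bar s)\le d_0 .
$$
Together with the previous case, this gives $J\le d_0$ at every shift between $0$ and $u$.

*Shift $v$* (when $v\neq0$). The alternative type probabilities are proportional to $\pi_j/R(s_j)$. Passes of the two types now have a common likelihood ratio, so disclosing the type after a pass adds no divergence. Since $v$ lies between $0$ and $u$,
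$$
\bar J(v)=J(v)\le d_0 .
$$
This gives $\bar J\le d_0$ at every shift between $0$ and $v$.

For $i<k-1$, the next run has divergence $J(u-iv)$, and $u-iv$ lies between $0$ and $u$. For $i=k-1$, it has divergence $\bar J(u-iv)$, and $u-iv$ lies between $0$ and $v$. In both cases the divergence is at most $d_0$. ∎

### S.2 Proof of Theorem 1

Leave the system unchanged at labels where $m=\tilde m$. Fix any other label $w$, and abbreviate $m=m(w)$ and $\tilde m=\tilde m(w)$.

We may assume (8). For exceedance records, it follows from the concavity of the logit on $(0,1/2]$. For pass/fail records, interchanging passes and failures reverses (8) and preserves $d$, so one of the two orientations satisfies it.

We use the two-point decomposition familiar from the Skorokhod embedding. Let
$$
c=\int(s-m)_+\,df_w=\int(m-s)_+\,df_w .
$$
If $c>0$, the measure
$$
c^{-1}\{s(\mathbf x_2)-s(\mathbf x_1)\}\,\mathbb I\{s(\mathbf x_1)<m<s(\mathbf x_2)\}\,f_w(d\mathbf x_1)f_w(d\mathbf x_2)
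$$
has total mass $f_w(s\ne m)$. Draw a pair from this measure. With the remaining probability, draw a singleton from $f_w$ conditioned on $s=m$. Given a pair, write $s_j=s(\mathbf x_j)$ and select $\mathbf x_j$ with probability $\alpha_j$, where
$$
\alpha_1=\frac{s_2-m}{s_2-s_1},\qquad \alpha_2=\frac{m-s_1}{s_2-s_1}.
$$
Integrating out the unselected member shows that the selected input has distribution $f_w$.

To define $\tilde S$, keep the distribution of pairs and singletons. Apply (11) within each pair, and give each singleton conditional POE $\tilde m$. An input of $\tilde S$ consists of the pair or singleton together with the selected member. Keep that member's conditional output distributions given a pass and given a failure. This is well defined, because $\tilde s_j=s_j$ whenever $s_j\in\{0,1\}$. The calibrated POE of $\tilde S$ is $\tilde m$.

Enlarge the record by showing the pair or singleton when it is drawn, and by disclosing types as in Lemma 2. The draw has the same distribution under both systems and adds no divergence. The size of an exceedance also adds none, because the type is known once a failure occurs, and the size then has the same conditional distribution under both systems. Every run at a singleton has divergence $d(m,\tilde m)$. Lemma 2 and (7) now prove (a).

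For (b), exchange the roles of $m$ and $\tilde m$, choosing the orientation accordingly. Decompose $S$ as before, and regard each of its pairs as the given values $\tilde s_1,\tilde s_2$ in the last sentence of Lemma 1. Give $\check S$ the conditional POEs $s_j=\phi^{-1}(\tilde s_j)$, with the weights that produce its required mean. Transformation (11) then returns the pair of $S$, because the weights of a two-point distribution are determined by its support and mean. Lemma 2 and (7) give (3). ∎

### S.3 Proofs of Theorem 2 and Corollary 1

The next lemma is a standard passage from divergence to variance.

**Lemma 3.** Suppose that, as $\delta\downarrow0$, systems $S_\delta$ have failure probabilities $p-\delta b+o(\delta)$ with $b>0$, and that
$$
D(P\,\|\,P_\delta)\le\{1+o(1)\}\,\delta^2E[N]/2
$$
for a given valid procedure. Then $\mathcal V\ge b^2$.

*Proof.* We may assume that $V=\operatorname{var}[\hat P]$ is finite. Fix $\lambda>0$, and put $U=1+\lambda\delta(\hat P-p)$. Since $\hat P$ is bounded below, $U\ge1/2$ for small $\delta$. The variational inequality for divergence gives
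$$
D(P\,\|\,P_\delta)\ge E\log U+1-E_\delta U=\delta^2\left(\lambda b-\lambda^2V/2\right)+o(\delta^2).
$$
The equality uses unbiasedness and dominated convergence, with $|\log(1+x)-x|\le x^2$ for $x\ge-1/2$. Therefore $E[N]\ge2\lambda b-\lambda^2V$. Maximizing over $\lambda$ completes the proof. ∎

*Proof of Theorem 2.* Fix $\eta>0$. In Theorem 1(a), take $\tilde m=m-\delta\sigma(m)$ where $\eta\le m\le1-\eta$, and $\tilde m=m$ elsewhere. Uniformly over labels, $d(m,\tilde m)\le\{1+o(1)\}\delta^2/2$. Lemma 3 gives
$$
\mathcal V\ge\big(E[\sigma(m(W))\,\mathbb I\{\eta\le m(W)\le1-\eta\}]\big)^2 .
$$
Letting $\eta\downarrow0$ proves the lower bound.

The estimator (5) is bounded. Under any system with calibrated POE $\tilde m$, its mean is $p+E[\tilde m(W)-m(W)]=E[\tilde m(W)]$, so it is valid. Under $S$,
$$
\mathcal V=E\left[\frac{\sigma(m(W))^2}{h(W)}\right]\le B(B+\eta),
$$
which tends to $B^2$ as $\eta\downarrow0$. In the unlabeled case, $h=1$ and (5) is CMC. ∎

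*Proof of Corollary 1.* For (a), apply Theorem 1(a) with $\tilde m=a$. Data processing for the certification event gives $d(1-\gamma,\gamma)\le E[N]\,d(p,a)$.

For (b), we follow Bahadur's (1967) argument. Apply Theorem 1(b) with $\tilde m=a'$ slightly larger than $a$, and let $\mathcal E=\{\hat P_{N_T}>a\}$. Then
$$
N_T\,d(a',p)\ge d\big(\check P(\mathcal E),P(\mathcal E)\big)\ge\check P(\mathcal E)\log\frac1{P(\mathcal E)}-\log2 .
$$
Consistency gives $\check P(\mathcal E)\to1$. Let $N_T\to\infty$, and then let $a'\downarrow a$. ∎

### S.4 Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3(a).* We first construct a perturbation. Fix a label $w$ with $m=m(w)\in(0,1/2]$. Take expectations under $f_w$, and abbreviate $s=s(\mathbf X)$ and $\sigma=\sigma(s)$. Since $\operatorname{var}[s]+E[\sigma^2]=\sigma(m)^2$, there is a largest $\kappa\in(0,\sigma(m)]$ such that
$$
E[\max(\sigma,\kappa)^2]=\sigma(m)^2 .
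$$
Put $a=(s-m)/\kappa$ and $c=\min(\sigma,\kappa)/\kappa$. Then
$$
E[a]=0,\qquad 0\le c\le1,\qquad E[a^2+c^2]=1. \tag{12}
$$

Fix $\eta>0$. At labels with $\kappa\ge\eta$, replace $f_w$ by $(1-\delta a)f_w$ and $s$ by $s-\delta c\sigma$. Keep the conditional output distributions given a pass and given a failure, and leave other labels unchanged. Because $|a|\le1/\eta$ and $c\sigma\le s(1-s)/\eta$, the likelihood ratios of each draw and each run are uniformly $1+O(\delta)$.

Disclose each input when it is drawn. The draw and the first run together have divergence $\{1+o(1)\}\delta^2E[a^2+c^2]/2$. Each later run has divergence $\{1+o(1)\}\delta^2c^2/2$. By (12) and (7), the divergence condition of Lemma 3 holds.

The calibrated POE decreases by $\delta B_w+O(\delta^2)$, where $B_w=E[as+c\sigma]$. We have two expressions for the variance of $s$:
$$
\operatorname{var}[s]=\kappa^2-E[\min(\sigma,\kappa)^2]=\sigma(m)^2-E[\sigma^2].
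$$
Using each of them once gives
$$
2\kappa B_w=\kappa^2+\sigma(m)^2-E[H(s)],\qquad H(s)=\{\sigma(s)-\kappa\}_+^2 . \tag{13}
$$
It suffices to show that $B_w\ge\sqrt{L(m)}$. Lemma 3, followed by $\eta\downarrow0$, will then prove (a).

Since $\kappa\le1/2$, there is $t\in(0,1/2]$ with $t^3/(1-t)=\kappa^2$. Differentiation shows that $t$ maximizes
$$
H(s)/s=\big(\sqrt{1-s}-\kappa/\sqrt s\big)_+^2 .
$$
Also $\sigma(t)=\kappa(1-t)/t\ge\kappa$. For $m\le x\le1/2$, define
$$
b(x)=\sqrt{m/x}\,\big\{x-m+\sqrt{m(1-x)}\big\}.
$$

*Case $t\ge m$.* Here we use $E[H(s)]\le mH(t)/t$. By (13) and the arithmetic–geometric mean inequality,
$$
2\kappa B_w\ge(t-m)\left(m+\frac{\kappa^2}{t}\right)+2\kappa m\sqrt{\frac{1-t}{t}}\ \ge\ 2\kappa\,b(t).
$$

*Case $t<m$.* On $[t,1/2]$ we have $\sigma(s)^3\ge\sigma(t)^3=\kappa(1-t)^2\ge\kappa/4$, and hence
$$
H''(s)=-2+\frac{\kappa}{2\sigma(s)^3}\le0 .
$$
Consider the function equal to $sH(t)/t$ on $[0,t]$, to $H(s)$ on $[t,1/2]$, and to $H(1/2)$ on $[1/2,1]$. It dominates $H$. Its derivatives match at $t$ and at $1/2$, so it is concave. Jensen's inequality gives $E[H(s)]\le H(m)$, and (13) gives $B_w\ge\sigma(m)=b(m)$.

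In both cases, $B_w\ge\min_{[m,1/2]}b$. The derivative $b'(x)$ has the sign of
$$
(x+m)^2(1-x)-m=(1-x-m)(x^2+mx-m).
$$
The minimum is therefore at the root $\theta\in[m,1/2]$ of $\theta^2=m(1-\theta)$. There,
$$
b(\theta)=\sqrt{m/\theta}\,(2\theta-m)=\sqrt{L(m)} .
$$
If $m<1/2$, then $\theta>m$ and $b(\theta)<b(m)$. This also proves the strict inequality in (b). ∎

*Proof of Theorem 3(b).* Let $n=\theta/p\ge1$. If the first output at an input is at most $l_0$, set $T=0$. Otherwise, draw $G\in\{\lfloor n\rfloor,\lceil n\rceil\}$ independently with mean $n$, and complete $G$ runs in all. Let $F$ be the fraction of failures among the outputs that exceed $l_0$, and set
$$
T=\theta+(G/n)(F-\theta).
$$
For integer $n$, this is the rule in Section 3.4, and $T=F$.

Consider any system, and let $r(\mathbf x)=P(Y>l_0\mid\mathbf X=\mathbf x)$. Condition on the input, on $G$, and on the set of runs that exceed $l_0$. Each run in that set fails with probability $s(\mathbf x)/r(\mathbf x)$, so this is the conditional mean of $F$. Hence $E[T\mid\mathbf X]=s(\mathbf X)$, including when $r(\mathbf X)=0$. Since $T$ is bounded, its average over a fixed number of inputs is valid.

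Now take the system described in Section 4. At an active input, $T$ has mean $\theta$ and variance $\theta(1-\theta)/n$. At any other input, $T=0$. Using $p(1-\theta)=\theta^2$,
$$
\operatorname{var}[T]=p(\theta-p)+\frac{p(1-\theta)}{n}=p(2\theta-p).
$$
The expected number of runs per input is $1+(n-1)p/\theta=(2\theta-p)/\theta$. The product of these two quantities is $L(p)$. ∎

*Proof of Proposition 1.* Generate all $n$ outputs at an input, whether or not the rule uses them. By exchangeability, $T$ is the conditional expectation of $\mathbb I(Y_1>l)$, given the set of runs that exceed $l_0$ and the total number of failures. Therefore
$$
E[T^2]=E[T\,\mathbb I(Y_1>l)]=p\,E[T\mid Y_1>l].
$$
Given $Y_1>l$, the assumption and a union bound show that the other $n-1$ runs are all near misses with probability tending to one. On that event, $T=1/n$. Since $0\le T\le1$ and $p\to0$, we obtain $\operatorname{var}[T]/\{p(1-p)\}\to1/n$. The expected number of runs per input is $1+(n-1)P(Y>l_0)$. ∎
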